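# ASYMPTOTICALLY OPTIMAL SELECTION OF THE ENTIRE KERNEL: A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The whole kernel of a multivariate density estimate is to be chosen from the data. Call $(\int|K|)^2/\int K^2$ the volume of a kernel $K$. Consider all kernels, of any sign and shape, with volume at most $v_n$, support in a fixed cube, Hölder constant at most a fixed power of $n$, and $\int|K|\le n^{1/5}$. Some estimate has integrated squared error asymptotically no larger than the smallest risk in this class, for every bounded density, if and only if $v_n\log n\log\log n\to0$. A penalized cross-validation rule, which requires an exhaustive search, provides such an estimate. The same rule competes with kernels chosen in the knowledge of both the density and the sample. For instance, if the density is bounded and has a moment and an $L^2$ smoothness of some positive order, then with probability one its loss is asymptotically no larger than the smallest realized loss over all nonnegative kernels.

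*Key words and phrases.* Kernel density estimate, kernel selection, cross-validation, asymptotic optimality, Chang's lemma, Riesz product.

## 1. Introduction.

Consider independent observations $X_1,X_2,\dots$ from an unknown density $p$ on $\mathbb R^d$. A real square-integrable function $K$ determines an estimate, a loss and a risk:
$$p_{nK}(x)=\frac1n\sum_1^nK(x-X_i),\qquad L_n(K)=\int(p_{nK}-p)^2,\qquad R_n(K)=EL_n(K).$$
The cross-validation criterion of Rudemo (1982) and Bowman (1984), in the form used by Stone (1984), is
$$M_n(K)=\int p_{nK}^2-\frac2{n^2}\sum\sum_{i\ne j}K(X_i-X_j).$$

Stone fixed a kernel and minimized $M_n$ over its rescalings $K_h$, $h\in\mathbb R^d_+$. Improving on Hall (1983), he proved that the resulting loss is asymptotic to $\min_hL_n(K_h)$ whenever $p$ and its one-dimensional marginals are bounded. He also pointed to work of Sacks and Ylvisaker (1981), who optimized the kernel itself for estimation at a point. A window has only $d$ parameters, and without smoothness assumptions there is no reason to prefer one kernel shape to another. How much of the kernel can be left to the data?

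Watson and Leadbetter (1963) found the kernel of smallest risk when $p$ is known. For unknown $p$, the results with leading constant one that we are aware of concern structured families. For $d=1$, Rigollet (2006) used blockwise Stein shrinkage to compete with kernels whose Fourier transform is monotone on $[0,\infty)$. Dalelane (2005), whose work is the closest to ours, did the same by cross-validation. Lerasle, Magalhães and Reynaud-Bouret (2016) treated finite collections of kernels.

In Gaussian models, Donoho and Johnstone (1994) showed that competing with all diagonal filters costs a logarithmic factor. Juditsky and Nemirovski (2009) and Ostrovsky, Harchaoui, Juditsky and Nemirovski (2016) compete with convolution filters by convex programming, also with logarithmic factors.

Here we determine where the constant one is lost. The relevant quantity is the *volume*
$$v(K)=\Big(\int|K|\Big)^2\Big/\int K^2 .$$
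For a rescaled kernel, $v(K_h)=v(K)h_1\cdots h_d$, a constant multiple of the volume of the window. In general $v(K)$ is at most the measure of the set where $K\ne0$. That set may be a box, a slanted needle, a comb or a neighborhood of a Cantor set.

Subject to the side conditions in Section 2, we show that the data can match the smallest risk over all kernels of volume at most $v_n$, for every bounded $p$, exactly when
$$v_n\log n\,\log\log n\to0. \tag{1}$$
The customary windows have volumes that are negative powers of $n$, so they lie far inside this range. When (1) fails, every estimate fails, whether or not it is of kernel type. We also prove optimality with respect to the smallest *realized* loss, which is Stone's benchmark. This is done for nonnegative kernels and, under a further condition on $p$, for signed kernels whose $L^1$ norm is at most a small power of $n$.

Section 2 contains the rule and the three theorems. Section 3 proves the sufficiency of (1). Its main step is to describe a kernel by a short list of frequencies. The iteration used for this is the entropy argument applied by Lee (2017) to the lemma of Chang (2002) in additive combinatorics; Zhang (2002) obtained covering numbers in a similar way. Penalties proportional to description length are familiar from Barron, Birgé and Massart (1999). Sections 4 and 5 prove the necessity of (1) by means of a random Riesz product. This exploits the sharpness of Chang's lemma, for which see Green (2003). Realized loss is treated in Section 6.

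## 2. Statement of the main results.

Write $\|\cdot\|$ for the $L^2$ norm, $\|\cdot\|_1$ for the $L^1$ norm, and $\tilde f(t)=\int e^{-2\pi it\cdot x}f(x)\,dx$. Set $\phi=\tilde p$. A *kernel* is a real function in $L^1\cap L^2$ with integral one.

Fix $a\ge1$ and $0<\beta\le1$. For a given $n$, call a function $K$ *regular* if it vanishes outside $[-n^a,n^a]^d$ and
$$|K(x)-K(y)|\le n^a|x-y|^\beta\quad\text{for }x,y\in\mathbb R^d .$$
Given positive numbers $v_n$, let $\mathcal K_n$ be the class of regular kernels that vanish outside $[-a,a]^d$ and satisfy
$$\|K\|_1\le n^{1/5},\qquad v(K)\le v_n .$$
No condition is placed on sign, symmetry, moments or monotonicity. An infimum over an empty class is $+\infty$.

The rule depends only on a sequence $\varepsilon=\varepsilon_n$ such that
$$\varepsilon_n\to0,\qquad \varepsilon_n\ge1/\log n . \tag{2}$$
It need only be defined for large $n$. Set $\varpi(x)=\prod_1^d\frac12(1+|x_j|)^{-2}$, which is a probability density, and $G_N=N^{-1}\mathbb Z^d\cap[-N,N]^d$. Let $\Theta(u)$ equal $0$ for $u\le\varepsilon$, $u$ for $\varepsilon<u<1-\varepsilon$, and $1$ for $u\ge1-\varepsilon$.

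A *list* consists of integers $N\ge n$, $1\le B\le N$ and $k\ge0$, signs $s_1,\dots,s_k$, and points $t_1,\dots,t_k\in G_N$. It determines
$$g(x)=\frac{\varepsilon^2}{2B}\sum_1^ks_i\cos(2\pi t_i\cdot x),\qquad u_g(z)=B\,\frac{\int\cos(2\pi z\cdot x)\sinh g(x)\,\varpi(x)\,dx}{\int\cosh g(x)\,\varpi(x)\,dx}.$$
Its *filter* $\lambda$ equals $\Theta(u_g(z))$ on the open cube of side $1/N$ centered at $z\in G_N$, and is zero elsewhere. Its *candidate* is the function $H$ with $\tilde H=\lambda$. Like the Fourier integral kernel, $H$ is real, symmetric, bounded and square-integrable, but need not be integrable.

Candidates from different lists are regarded as distinct. Set
$$\ell(H)=6d(k+1)\log N,\qquad \operatorname{pen}(H)=\frac{\ell(H)}{\varepsilon^3n}.$$
Let $\mathcal C_n$ be the finite set of candidates with $\ell(H)\le n^{9/20}$. The rule is to choose $\hat K_n\in\mathcal C_n$ to minimize $M_n(H)+\operatorname{pen}(H)$.

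**THEOREM 1.** *Suppose that (1) holds. There is a sequence $\varepsilon_n$ satisfying (2), depending only on the sequence $v_n$, such that for every bounded density $p$,*
$$\limsup_n\frac{\max\{L_n(\hat K_n),R_n(\hat K_n)\}}{\inf_{K\in\mathcal K_n}R_n(K)}\le1\quad\text{with probability one.}$$

Here $R_n(\hat K_n)$ is the risk that the selected function would have on a fresh sample.

**THEOREM 2.** *Let $s$ be a positive integer. There is a constant $c>0$, depending only on $d$ and $s$, with the following property. Suppose that $\limsup_nv_n\log n\log\log n>\kappa>0$. Then for every sequence of estimates $\hat p_n$ there is a compactly supported density $p$, having $s$ continuous derivatives, such that*
$$\limsup_n\Pr\Big(\|\hat p_n-p\|^2\ge(1+c\kappa)\inf_{K\in\mathcal K_n}R_n(K)\Big)>0 .$$

The density in Theorem 2 does not vary with $n$. Thus (1) is necessary and sufficient. If $v_n\log n\log\log n$ is unbounded, no universal constant factor is attainable.

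A kernel that minimizes $L_n$ over a large class depends on the sample, and might be expected to cancel part of the noise. The next theorem gives circumstances in which this yields no first-order advantage over $\hat K_n$. Set
$$\rho(y)=\int\min(|\phi|^2,1/y).$$
Apart from a term $O(1/n)$, the Watson–Leadbetter minimum risk lies between $\rho(n)/2$ and $\rho(n)$.

CONDITION 1. There are $\alpha\in(0,1)$ and $C>0$ such that $\rho(y)\le C\tau^\alpha\rho(\tau y)$ for $y,\tau\ge1$.

This holds, for example, whenever $\rho(y)$ is of exact order $y^{-\alpha}$.

CONDITION 2. For some $s>0$, $\int|x|^sp(x)\,dx<\infty$ and $\|p(\cdot+y)-p\|=O(|y|^s)$ as $y\to0$.

**THEOREM 3.** *Suppose that $p$ is bounded and that (2) holds. Let $\mathcal L_n$ be either*

*(i) the class of all regular nonnegative kernels; or*

*(ii) the class of all regular kernels with $\|K\|_1\le n^\gamma$, where Condition 1 holds, $0\le\gamma\le1/5$ and $\gamma<(1-\alpha)/2$.*

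*Then*
$$\limsup_n\frac{L_n(\hat K_n)}{\inf_{K\in\mathcal L_n}L_n(K)}\le1\quad\text{with probability one.}$$
*If Condition 2 also holds, the word "regular" may be deleted in both cases.*

Three qualifications should be noted. The function $\hat K_n$ need not belong to the comparison class, which is why the conclusions are inequalities. The sharp threshold (1) concerns the risk benchmark; the conditions of Theorem 3 are not claimed to be necessary. Finally, $\mathcal C_n$ is very large, and no efficient way of computing $\hat K_n$ is offered.

## 3. Proof of Theorem 1.

In this section and in Section 6, $p$ is bounded, (2) holds and $n$ is large. The letter $C$ denotes constants that may depend on $d$, $a$, $\beta$ and $p$. For real $K\in L^2$ set
$$J(K)=\int|1-\tilde K|^2|\phi|^2+\frac1n\int|\tilde K|^2=R_n(K)+\frac1n\|K*p\|^2 .$$
Since $|1-z|^2+|z|^2\ge1/2$,
$$\rho(n)\le2J(K). \tag{3}$$

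**LEMMA 1.** *Let $K$ be regular and vanish outside $[-R,R]^d$, where $1\le R\le n^a$. Let $B$ be a positive integer with $\|K\|_1\le B\le n$, and set $r=\operatorname{Re}\tilde K$. There is a candidate $H$ such that*
$$\ell(H)\le C\varepsilon^{-4}B^2\log\big(e+R+\|K\|^2/B^2\big)\log n \tag{4}$$
*and whose filter satisfies, almost everywhere,*
$$(1-2\varepsilon)\lambda\le r_+,\qquad(1-2\varepsilon)(1-\lambda)\le(1-r)_+ . \tag{5}$$

PROOF. The function $r$ has Lipschitz constant at most $CRB$. With $y=t/(2|t|^2)$,
$$|\tilde K(t)|\le\tfrac12\int|K(x+y)-K(x)|\,dx\le CR^dn^a|t|^{-\beta}.$$
Hence we can choose $N$ with $n\le N\le n^C$ so that $r$ varies by at most $\varepsilon^2/2$ on any cube of side $1/N$, and $|r|\le\varepsilon^2$ outside $[-N,N]^d$.

For bounded $g$ define
$$\Phi(g)=\frac1B\int Kg-\log\int\varpi\cosh g .$$
The function $f=|K|/B+(1-\|K\|_1/B)\varpi$ is a probability density, and $\int f^2/\varpi\le1+B^{-2}\int K^2/\varpi$. Two applications of Jensen's inequality give
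$$\frac1B\int Kg\le\int f|g|\le\log\int\varpi e^{|g|}+\int f\log\frac f\varpi\le\log\Big(2\int\varpi\cosh g\Big)+\log\int\frac{f^2}\varpi .$$
Therefore
$$\Phi(g)\le\log\big(2+2(8R^2)^d\|K\|^2/B^2\big). \tag{6}$$

Set $\delta=\varepsilon^2/2$ and start from $g=0$, where $\Phi=0$. If $|r(z)-u_g(z)|>\delta$ for some $z\in G_N$, let $s$ be the sign of $r(z)-u_g(z)$. Put $h(x)=s\cos(2\pi z\cdot x)$ and replace $g$ by $g+(\delta/B)h$.

The derivative of $\theta\mapsto\Phi(g+\theta h)$ at zero is $|r(z)-u_g(z)|/B>\delta/B$. Its second derivative is minus the variance of $\pm h(x)$ under a probability measure on $\mathbb R^d\times\{+,-\}$, and so is at least $-1$. Thus each step increases $\Phi$ by at least $\delta^2/(2B^2)$. By (6) the process stops, and the resulting list satisfies (4).

At termination we have, for almost every $t$, $\lambda(t)=\Theta(u)$ for a number $u$ with $|u-r(t)|\le\varepsilon^2$. (Take $u=0$ outside the grid cubes.) If $\varepsilon<u<1-\varepsilon$, then $r\ge(1-\varepsilon)u$ and $1-r\ge(1-\varepsilon)(1-u)$. If $u\ge1-\varepsilon$, then $r\ge1-2\varepsilon$. If $u\le\varepsilon$, then $1-r\ge1-2\varepsilon$. This proves (5). ∎

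Let $P$ be the distribution of $X_1$, let $P_n$ be the empirical distribution, and let $\phi_n$ be its Fourier transform. Set
$$\xi=\phi_n-\phi,\qquad Q(w)=\int w|\xi|^2,\qquad\Lambda(\psi)=\int\xi\bar\psi .$$

We use the following case of the inequality of Talagrand (1996); see also Klein and Rio (2005). Let $Y_i$ be independent, identically distributed, centered variables in a separable Hilbert space. Suppose that $\|Y_i\|\le U$ and $E\langle Y_i,f\rangle^2\le\sigma^2$ for unit vectors $f$. Set $Z=\|n^{-1}\sum_1^nY_i\|$. Then, with an absolute constant $C$, for all $x>0$,
$$\Pr\Big(|Z-EZ|>C\sqrt{(\sigma^2+U\,EZ)x/n}+CUx/n\Big)\le Ce^{-x}. \tag{7}$$

**LEMMA 2.** *Let $1\le x\le n^{9/20}$ and $A\ge x/(\varepsilon^3n)$. Let $w$ be even, with $0\le w\le1$ and $\int w\le2nA/\varepsilon$. Let $\psi$ satisfy $\psi(-t)=\overline{\psi(t)}$, $\|\psi\|^2\le3A$ and $\|\psi\|_1\le5\sqrt nA$. Then, outside an event of probability at most $Ce^{-x}$,*
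$$\Big|Q(w)-\frac1n\int w\Big|+|\Lambda(\psi)|\le C\varepsilon A .$$

PROOF. Note that $x/\sqrt n\le\varepsilon^4$ for large $n$. Set $D=\int w$, define $F$ by $\tilde F=\sqrt w$, and apply (7) to $Y_i=F(\cdot-X_i)-F*p$. Here $Z^2=Q(w)$, and we may take $U=2\sqrt D$ and $\sigma^2=\sup p$. Moreover
$$nEZ^2=D-\int w|\phi|^2\in[D-\|p\|^2,D].$$

Set $\Delta=x(1+D/\sqrt n)/n$, so that $\Delta\le3\varepsilon^3A$. Integrating (7) shows that $\operatorname{Var}Z\le C\Delta$, whence $|EZ-\sqrt{D/n}|\le C\sqrt\Delta$. By (7) again, $|Z-\sqrt{D/n}|\le C\sqrt\Delta$ with the required probability. Then
$$|Z^2-D/n|\le C\big(\sqrt{\Delta D/n}+\Delta\big)\le C\varepsilon A .$$

Next, $\Lambda(\psi)=\int f\,d(P_n-P)$, where $\tilde f=\psi$. Since $|f|\le\|\psi\|_1$ and $\int f^2\,dP\le C\|\psi\|^2$, Bernstein's inequality gives
$$|\Lambda(\psi)|\le C\big(\sqrt{Ax/n}+Ax/\sqrt n\big)\le C\varepsilon A$$
with the required probability. ∎

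There are at most $2(2N^2+1)^d\le N^{5d}$ choices of a pair $(s_i,t_i)$. Consequently
$$\sum_{H\in\mathcal C_n}e^{-\ell(H)}\le\sum_{N\ge n}N^{1-6d}\sum_{k\ge0}N^{-dk}\le2n^{-3}. \tag{8}$$
Set $A(H)=J(H)+\operatorname{pen}(H)$ and $A_n=\min_{H\in\mathcal C_n}A(H)$.

**LEMMA 3.** *With probability one, for all large $n$,*
$$\max\{L_n(\hat K_n),R_n(\hat K_n)\}\le(1+C\varepsilon)A_n .$$

PROOF. Let $H\in\mathcal C_n$ have filter $\lambda$, and write $J=J(H)$. Set $w=2\lambda-\lambda^2$ and $S=\{n|\phi|^2>1\}$. By Parseval's identity and Fourier inversion, $M_n(H)=-\int w|\phi_n|^2+2n^{-1}\int\lambda$. Hence
$$L_n(H)=J+\Big(Q(\lambda^2)-\frac1n\int\lambda^2\Big)-2\Lambda\big(\lambda(1-\lambda)\phi\big),$$
$$M_n(H)=J-Z_n-\Big(Q(w)-\frac1n\int w\Big)-2\Lambda\big((w-1_S)\phi\big),$$
where $Z_n=\|p\|^2+2\Lambda(1_S\phi)$ does not depend on $H$.

We check the hypotheses of Lemma 2 with $x=\ell(H)$ and $A=A(H)$. First, $\int\lambda^2\le nJ$. The nonzero values of $\lambda$ exceed $\varepsilon$, so $\int w\le2nJ/\varepsilon$. For $\psi=\lambda(1-\lambda)\phi$ we have $\|\psi\|^2\le J$ and, by the Schwarz inequality, $\|\psi\|_1\le\sqrt nJ$.

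Now let $\psi=(w-1_S)\phi$. Then $|\psi|\le(1-\lambda)|\phi|$ on $S$, and $|\psi|\le\min(1,2\lambda)|\phi|$ off $S$. By (3), the measure of $S$ satisfies $|S|\le2nJ$, and $\int_{S^c}|\phi|^2\le2J$. Thus $\|\psi\|^2\le3J$ and $\|\psi\|_1\le5\sqrt nJ$.

By Lemma 2, (8) and the Borel–Cantelli lemma, with probability one, for all large $n$ and all $H\in\mathcal C_n$,
$$|L_n(H)-J(H)|+|M_n(H)+\operatorname{pen}(H)+Z_n-A(H)|\le C\varepsilon A(H).$$
It follows that $(1-C\varepsilon)A(\hat K_n)\le(1+C\varepsilon)A_n$. Since $R_n\le J\le A$, the lemma is proved. ∎

To complete the proof of Theorem 1, we may enlarge $v_n$ and assume that $v_n\ge(\log n)^{-2}$. Take
$$\varepsilon_n=(v_n\log n\log\log n)^{1/8}.$$
Given $K\in\mathcal K_n$, apply Lemma 1 with $R=a$ and $B=\lceil\|K\|_1\rceil\le2\|K\|_1$. The candidate $H$ belongs to $\mathcal C_n$ because $\|K\|_1\le n^{1/5}$. By (5), $J(H)\le(1-2\varepsilon)^{-2}J(K)$. Since $v\log(e+1/v)$ increases with $v$, (4) gives
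$$\operatorname{pen}(H)\le C\varepsilon^{-7}\,v_n\log(e+1/v_n)\,\log n\;\frac{\|K\|^2}n\le C\varepsilon J(K).$$
Hence $A_n\le(1+C\varepsilon)J(K)$.

Finally, $J(K)\ge1/(nv_n)$ and $J(K)-R_n(K)\le2(J(K)+\|p\|^2)/n$. Thus $R_n(K)/J(K)\to1$ uniformly on $\mathcal K_n$, and Theorem 1 follows from Lemma 3.

## 4. Proof of Theorem 2.

The density will be drawn at random. At each of a sparse sequence of sample sizes it receives two perturbations. The first occupies all low frequencies. Every estimate must pay for it, and a kernel of large $L^2$ norm handles it efficiently. The second occupies a few high frequencies that cannot be identified from the sample. A kernel that knows these frequencies can recover them at negligible cost while keeping its volume small.

Set $\nu=40ds$. A *test kernel* is an infinitely differentiable, compactly supported kernel $k$ whose moments of orders $1,\dots,\nu-1$ vanish. It satisfies $|1-\tilde k(t)|\le C|t|^\nu$. Fix a test kernel $k_0$ and set
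$$C_0=2(1+\|k_0\|_1),\qquad c_1=\frac1{8C_0^2},\qquad c_2=\frac{c_1}{32s},\qquad c=\frac{c_2}5 .$$
Choose $\eta\in(0,1/4)$ so small that
$$(1+c\kappa)(1+2\eta)\le1+\frac{c_2\kappa}4,\qquad(1-\eta)\Big(1-2\eta+\frac{c_2\kappa}2\Big)>1+\frac{c_2\kappa}3, \tag{9}$$
and set $\tau=\pi/\sqrt\eta$.

Let $p_0$ be the convolution of the indicator of $[0,1]^d$ with an infinitely differentiable density of such small support that $\|p_0\|^2\ge1-\eta$. Then
$$\sum_{z\in\mathbb Z^d}p_0(x+z)=1\quad\text{for all }x. \tag{10}$$
In particular $\|p_0f\|^2\le\int_{[0,1]^d}f^2$ for $\mathbb Z^d$-periodic $f$. In this section and the next, $C$ may depend on all the fixed choices.

For large $n$ set
$$T=\lfloor n^{1/\nu}\rfloor,\quad D=(2T)^d,\quad M=T^{10d},\quad m=\Big\lfloor\frac{c_1\kappa D}{\log n}\Big\rfloor,\quad\delta^2=\frac{\log M}{8n}.$$
Then $m\delta^2\sim c_2\kappa D/n$.

Let $\psi_k$ run over the $(2T+1)^d-1$ nonconstant members of the real orthonormal trigonometric basis on $[0,1]^d$ whose frequencies lie in $[-T,T]^d$. Define
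$$f_n=\sum_k\theta_k\psi_k,\qquad g_n(x)=\delta\sum_{j=1}^m\sqrt2\cos(2\pi\omega_jx_1),$$
where all the parameters are independent. The variable $\sqrt n\,\theta_k/\tau$ has density $\cos^2(\pi y/2)$ on $[-1,1]$, and $\omega_j$ is uniform on
$$I_j=\{2jM+1,\dots,(2j+1)M\}.$$
All frequencies are at most $T^{12d}$. Hence the sum of the $C^s$ norms of the individual terms of $f_n$ and $g_n$ is $O(T^{14ds}n^{-1/2})$, which tends to zero.

The next lemma is proved in Section 5.

**LEMMA 4.** *Let $\mathcal Q$ be a set of periodic functions whose derivatives of orders $0,\dots,\nu$ are uniformly bounded. There are events $\Omega_n$, determined by $\omega_1,\dots,\omega_m$, with $\Pr(\Omega_n)\to1$, on which the following holds. Some regular kernel $K$, vanishing outside $[-1,1]^d$, satisfies*
$$\|K\|_1\le n^{1/5},\qquad v(K)\le\frac\kappa{\log n\log\log n},\qquad R_n(K)\le(1+2\eta)\frac Dn .$$
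*The last inequality holds for every density $p_0(x)q(x-u)$ with $u\in\mathbb R^d$ and $q=q'+f_n+g_n+q''$, where $q'\in\mathcal Q$ and $\sup|q''|\le n^{-2}$.*

Set $n_0=1$ and choose $n_1<n_2<\cdots$ inductively so that:

- $v_{n_i}\log n_i\log\log n_i>\kappa$;
- the sum of the $C^s$ norms of the terms of $f_{n_i}$ and $g_{n_i}$ is always at most $\eta2^{-i}n_{i-1}^{-2}$;
- $\Pr(\Omega_{n_i})\ge1-2^{-i}$, where $\mathcal Q$ is the set of possible values of $1+\sum_{j<i}(f_{n_j}+g_{n_j})$.

Take the levels to be independent, and let $U$ be independent of them and uniform on $[0,1]^d$. Set
$$q=1+\sum_i(f_{n_i}+g_{n_i}),\qquad p(x)=p_0(x)q(x-U).$$
Then $|q-1|\le\eta$. By (10), $p$ is a compactly supported density with $s$ continuous derivatives. By Lemma 4 and the Borel–Cantelli lemma, almost every such $p$ satisfies
$$\inf_{K\in\mathcal K_n}R_n(K)\le(1+2\eta)D/n\quad\text{for }n=n_i\text{ and all large }i. \tag{11}$$

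Fix $n=n_i$, and let $\mathcal F$ be generated by the parameters of all the other levels.

**LEMMA 5.** *For large $i$, any estimate $p^*$ based on $X_1,\dots,X_n$, $U$ and $\mathcal F$ satisfies*
$$E\|p^*-p\|^2\ge(1+c_2\kappa/3)D/n,$$
*the expectation being over both $p$ and the sample.*

PROOF. Set $Y_j=X_j-U$ modulo $\mathbb Z^d$, and $Y=(Y_1,\dots,Y_n)$. By (10), given $q$ and $U$, $Y$ is a sample from $q$. Thus $U$ is independent of $Y$ and the parameters of $q$. The likelihood is $\prod p_0(X_j)\prod q(Y_j)$, so the posterior distribution of $q$ depends only on $Y$ and $\mathcal F$. With $V(y)=E\operatorname{Var}(q(y)\mid Y,\mathcal F)$, it follows that
$$E\|p^*-p\|^2\ge\int p_0^2(x)\,EV(x-U)\,dx=\|p_0\|^2\int_{[0,1]^d}V .$$
The last integral is the sum of the expected posterior variances of the trigonometric coefficients of $q$. Each of these can only decrease when more parameters are revealed.

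For the coefficient of $\psi_k$, reveal all parameters except $\theta_k$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of the expected Fisher information and the information of the prior. The former is at most $n/(1-\eta)$, and the latter is $n\pi^2/\tau^2=n\eta$. These coefficients therefore contribute at least $(1-2\eta)D/n$.

For the cosine coefficients with frequencies in $I_j$, reveal all parameters except $\omega_j$. Compare $q$ with the density obtained by deleting its $\omega_j$ term. Their Kullback–Leibler divergence is at most their $\chi^2$ divergence, which is at most $2\delta^2$. Hence the conditional mutual information between $\omega_j$ and $Y$ is at most $2n\delta^2=(\log M)/4$.

By Fano's inequality, the posterior probabilities $\pi_k$ of the values of $\omega_j$ satisfy
$$E\max_k\pi_k\le\frac14+\frac{\log2}{\log M}\le\frac12 .$$
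This band therefore contributes at least $\delta^2E(1-\sum\pi_k^2)\ge\delta^2/2$. Summing over $j$ and using (9) proves the lemma. ∎

Let $p^-$ be obtained from $p$ by deleting level $i$. It is determined by $U$ and $\mathcal F$, and $\|p-p^-\|^2\le C_1D/n$ with $C_1$ independent of $i$. Set $p^*=\hat p_n$ if $\|\hat p_n-p^-\|^2\le4C_1D/n$, and $p^*=p^-$ otherwise. Then
$$\|p^*-p\|^2\le\min\big(\|\hat p_n-p\|^2,\;9C_1D/n\big).$$
By Lemma 5, for large $i$ the event
$$\|\hat p_n-p\|^2\ge(1+c_2\kappa/4)D/n$$
has unconditional probability at least $c_2\kappa/(108C_1)$. By Fatou's lemma, its conditional probability given $p$ has positive limit superior for a set of $p$ of positive prior probability. Choose such a $p$ that also satisfies (11). Theorem 2 now follows from (9).

## 5. Proof of Lemma 4.

Choose a test kernel $k_1$ such that
$$|1-\tilde k_1|<\eta/\tau\ \text{ on }[-1,1]^d,\qquad\big|2^{-d}\|k_1\|^2-1\big|<\eta .$$
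To construct it, start with a real Schwartz function whose transform lies in $[0,1]$, equals one on this cube and vanishes outside a slightly larger cube. Cut it off smoothly far from the origin. Then restore its moments of order less than $\nu$ by adding small multiples of fixed smooth, compactly supported functions. The total change can be made arbitrarily small in $L^1\cap L^2$.

Let $w$ be an infinitely differentiable density supported in $[\sigma,2\sigma]^d$. Here $0<\sigma\le1/8$ is so small that $c_2\kappa\|w*p_0-p_0\|^2<\eta^2$. Set
$$B^2=\frac{4m}{\log\log n},\qquad\Pi(y)=\prod_{j=1}^m\Big(1+\frac2B\cos2\pi\omega_jy\Big),\qquad G(x)=Bw(x)\Pi(x_1).$$
Since $B\to\infty$, $\Pi$ is positive. With $K_1(x)=T^dk_1(Tx)$ and $K_0(x)=T^{2d}k_0(T^2x)$, define
$$K=K_1+G-K_0*G .$$
This function has integral one, and vanishes outside $[-1,1]^d$ for large $n$.

*Moments of the product.* For $0<|y|\le1/2$ we have $|Ee^{2\pi i\omega_jy}|\le1/(2M|y|)$. Hence, uniformly for $y,y'\in[\sigma,2\sigma]$, $E\Pi(y)\to1$ and
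$$E\,\Pi(y)\Pi(y')=\prod_j\Big(1+\frac2{B^2}E\cos2\pi\omega_j(y-y')+O(1/M)\Big).$$
The right side is always at most $2e^{2m/B^2}=2\sqrt{\log n}$. It is $1+O(mM^{-1/2})=1+o(1)$ when $|y-y'|\ge M^{-1/2}$.

The remaining pairs $(y,y')$ form a set of measure $O(M^{-1/2})$. Writing $F$ for the Fourier transform of $w\Pi$, we obtain
$$E\|w\Pi\|^2\le C\sqrt{\log n},\qquad\sup_tE|F(t)-\tilde w(t)|^2\to0 . \tag{12}$$
The same bounds hold, uniformly in $j$, for the product $\Pi_j$ with the $j$th factor omitted and for the transform $F_j$ of $w\Pi_j$.

*Norms and volume.* By (12) with $t=0$, $\|G\|_1/B\to1$ in probability. Also $E\|G\|^2\le CB^2\sqrt{\log n}=o(D)$. Thus, with probability tending to one,
$$\|K\|_1\le C_0B\le n^{1/5},\qquad D/2\le\|K\|^2\le(1+\eta)D . \tag{13}$$
On this event
$$v(K)\le\frac{2C_0^2B^2}D\le\frac\kappa{\log n\log\log n}.$$

*Regularity.* On $[\sigma,2\sigma]$ the sum $\sum_j\cos2\pi\omega_jy$ has mean $o(1)$ and derivative at most $n$ in absolute value. Apply Hoeffding's inequality on a grid of spacing $1/n$. With probability tending to one, the sum is at most $C\sqrt{m\log n}$ throughout the interval. There we then have
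$$\Pi\le\exp\big(C\sqrt{\log n\log\log n}\big)=n^{o(1)},\qquad B|\Pi'|\le CmT^{12d}\,\Pi .$$
So $K$ and its gradient are bounded by $n^{o(1)}T^{14d}\le\sqrt n$. Hence $K$ is regular.

*The hidden frequencies.* Let $e_1$ be the first coordinate vector. Expanding the $j$th factor of $\Pi$ gives
$$\tilde G(t+\omega_je_1)=F_j(t)+BF_j(t+\omega_je_1)+F_j(t+2\omega_je_1).$$
By Bessel's inequality on the unit cube, $\sum_{k\in\mathbb Z}|F_j(t+ke_1)|^2\le\|w\Pi_j\|^2$. The variable $\omega_j$ is independent of $F_j$ and uniform on $M$ integers. Therefore the last two terms have mean square $O(B^2\sqrt{\log n}/M)=o(1)$.

Let $W=[-\sqrt T,\sqrt T]^d$. Both $\tilde K_0$ and $\tilde K_1$ tend to zero uniformly on the sets $W+\omega_je_1$. By (12),
$$\max_j\sup_{t\in W}E|\tilde K(t+\omega_je_1)-\tilde w(t)|^2\to0 . \tag{14}$$

*Bias.* For a function $h$, let $b(h)$ be the $L^2$ norm of $K*h_u-h_u$, where $h_u(x)=p_0(x)h(x-u)$. We bound $b$ for each of the four parts of $q$, on the event (13). There
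$$|1-\tilde K(t)|\le|1-\tilde k_1(t/T)|+CB|t/T^2|^\nu\le C|t/T|^\nu . \tag{15}$$
Since $T^\nu\sim n$, it follows that $b(q')=O(1/n)$. Also $b(q'')\le(1+\|K\|_1)n^{-2}=O(1/n)$.

In $b(f_n)$ and $b(g_n)$ we may replace $p_0$ by the function with transform $\tilde p_01_W$. The error is $O(1/n)$, because $\tilde p_0$ decreases faster than any power.

After this replacement, the function arising from $f_n$ has spectrum in $[-T-\sqrt T,T+\sqrt T]^d$. On that cube $|1-\tilde K|\le\eta/\tau$ for large $n$, by the first inequality in (15). Thus
$$b(f_n)\le(\eta+o(1))\sqrt{D/n}.$$

The transform of the function arising from $g_n$ is a sum of $2m$ terms with disjoint supports. Its squared bias does not depend on $u$ and equals
$$\delta^2\sum_j\int_W|1-\tilde K(t+\omega_je_1)|^2|\tilde p_0(t)|^2\,dt .$$
By (14) this is $m\delta^2(\|w*p_0-p_0\|^2+o_P(1))$. With probability tending to one it is less than $\eta^2D/n$.

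Altogether $b(q)^2\le(4\eta^2+o(1))D/n\le\eta D/n$. Since $R_n(K)\le b(q)^2+\|K\|^2/n$, the lemma follows from (13). ∎

## 6. Proof of Theorem 3.

Set $B=1$ in case (i) and $B=n^\gamma$ in case (ii). Enlarge $\mathcal L_n$ to consist of all regular functions with $\|K\|_1\le B$, nonnegative in case (i), whatever their integral. By Lemma 3 it is enough to show that, with probability one,
$$\liminf_n\ \inf_{K\in\mathcal L_n}L_n(K)/A_n\ge1 . \tag{16}$$

Fix $\tau\ge1$ and $0<\eta<1$; the constants $C$ will not depend on them. Set
$$S=\{n|\phi|^2>\tau\},\qquad W=S^c,\qquad e_n=B^2(\log n)^{10}/n .$$
Then $|S|\le n\rho(n)$ and $\int_W|\phi|^2\le\tau\rho(n)$.

For $K\in\mathcal L_n$ let $r=\operatorname{Re}\tilde K$, and let $H$ and $\lambda$ be given by Lemma 1 with the integer $\lceil B\rceil$. Then $H\in\mathcal C_n$ and
$$A_n\le J(H)+Ce_n . \tag{17}$$

**LEMMA 6.** *With probability one, for all large $n$ and all $K\in\mathcal L_n$,*
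$$(1-C\varepsilon\tau)J(H)\le(1+\eta)L_n(K)+C\eta^{-1}\big(|S|/n+e_n\big).$$

PROOF. All the probabilistic bounds below hold simultaneously for $K\in\mathcal L_n$, outside events whose probabilities are summable in $n$. Begin with
$$\int_W|\tilde K\phi_n-\phi|^2\ge\int_Wr^2|\phi_n|^2+\int_W(1-2r)|\phi|^2-2\Big|\int_W\tilde K\xi\bar\phi\Big|. \tag{18}$$

*The last term of (18).* Define $f$ by $\tilde f=\phi1_W$. Then $\|f\|^2\le\tau\rho(n)$ and
$$|f|\le\sup p+\int_S|\phi|\le C\big(1+\sqrt{n\rho(n)}\big).$$
The integral to be bounded is the integral of $x\mapsto\int K(y)f(x+y)\,dy$ with respect to $P_n-P$.

Replace $K$ by its averages over a fixed grid of cubes of side $n^{-C}$. By regularity, this changes $K$ by at most $n^{-2}$ in $L^1$, and hence changes the integral by $O(1/n)$. The averaged function is a linear combination of the uniform densities on polynomially many fixed cubes. The absolute values of its coefficients sum to at most $B$. Bernstein's inequality, applied for each cube, gives
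$$\Big|\int_W\tilde K\xi\bar\phi\Big|\le CB\log n\Big(\sqrt{\tau\rho(n)/n}+\frac1n\Big)\le\varepsilon\tau\rho(n)+Ce_n . \tag{19}$$

*The first term of (18).* Define the measures
$$\mu_n(E)=\int_{E\cap W}|\phi_n|^2,\qquad\mu(E)=\int_{E\cap W}\big(|\phi|^2+1/n\big).$$
For $H'\in\mathcal C_n$ let $E=\{\tilde H'=1\}$. Apply Lemma 2 with $w=1_{E\cap W}$, $\psi=w\phi$, $x=\ell(H')$ and $A=\mu(E)+\operatorname{pen}(H')$. In view of (8), simultaneously for all $H'$,
$$\mu_n(E)\ge(1-C\varepsilon)\mu(E)-C\operatorname{pen}(H').$$

For $\varepsilon^2\le y\le B$, apply Lemma 1 to $K/y$, with $a+1$ in place of $a$ and with the integer $\lceil B/y\rceil$. The resulting candidate $H'$ lies in $\mathcal C_n$ and has penalty at most $C(B/y)^2(\log n)^9/n$. By (5), up to null sets,
$$\{r\ge y\}\subset\{\tilde H'=1\}\subset\{r\ge(1-2\varepsilon)y\}.$$
Hence
$$\mu_n\{r\ge(1-2\varepsilon)y\}\ge(1-C\varepsilon)\mu\{r\ge y\}-C(B/y)^2(\log n)^9/n .$$
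Multiply by $2y$ and integrate over $[\varepsilon^2,B]$. Since $r\le B$, this yields
$$\int r^2\,d\mu_n\ge\int h\,d\mu-Ce_n,\qquad\text{where }h=(1-C\varepsilon)(r_+^2-\varepsilon^4)_+ . \tag{20}$$

With a larger $C$, the function $h$ satisfies
$$h\ge(1-C\varepsilon)\lambda^2,\qquad h+1-2r\ge(1-\lambda)^2-C\varepsilon .$$
The first inequality follows from (5), since $r\ge\varepsilon/2$ where $\lambda>0$. For the second, if $r\le2$, the left side is at least $(1-r_+)^2-C\varepsilon$, and (5) applies. If $r>2$, the left side is positive and $\lambda=1$. Combining these inequalities with (18)–(20), we get
$$\int_W|\tilde K\phi_n-\phi|^2\ge(1-C\varepsilon)\int_W\Big((1-\lambda)^2|\phi|^2+\frac{\lambda^2}n\Big)-C\varepsilon\tau\rho(n)-Ce_n . \tag{21}$$

*The set $S$.* At every frequency,
$$|1-\tilde K||\phi|\le|\tilde K\phi_n-\phi|+(1+|1-\tilde K|)|\xi| .$$
Dividing by $\max(1,|1-\tilde K|)$ gives
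$$\min(1,|1-\tilde K|)\,|\phi|\le|\tilde K\phi_n-\phi|+2|\xi| . \tag{22}$$
By (5), the left side is at least $(1-2\varepsilon)(1-\lambda)|\phi|$. Therefore
$$(1-2\varepsilon)^2\int_S(1-\lambda)^2|\phi|^2\le(1+\eta)\int_S|\tilde K\phi_n-\phi|^2+8\eta^{-1}Q(1_S).$$
Lemma 2 with $x=3\log n$ gives $Q(1_S)\le2|S|/n+Ce_n$. Also $\int_S\lambda^2\le|S|$. Adding (21) and using (3) completes the proof. ∎

We claim that, uniformly in $K\in\mathcal L_n$ and for all large $n$,
$$|S|/n\le\zeta(\tau)J(H),\qquad e_n=o\big(J(H)+L_n(K)\big), \tag{23}$$
with probability one, where $\zeta(\tau)\to0$ along some sequence $\tau\to\infty$. Granting this, Lemma 6 and (17) yield (16), on letting first $n\to\infty$, then $\tau\to\infty$, and then $\eta\to0$.

In case (ii), Condition 1 gives
$$|S|/n\le\tau^{-1}\rho(n/\tau)\le C\tau^{\alpha-1}\rho(n),\qquad\rho(n)\ge n^{-\alpha}/C .$$
Since $2\gamma<1-\alpha$, (23) follows from (3).

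In case (i), $K\ge0$ and $\int K\le1$. For a positive integer $k$ we have $1-\cos kz\le k^2(1-\cos z)$, and hence $1-r(kt)\le k^2(1-r(t))$. Set $F_k=\{1-r\le1/(2k^2)\}$. On the dilated set $kF_k$ we have $r\ge1/2$, so that $\lambda\ge1/3$ by (5). Thus
$$k^d|F_k|\le9nJ(H). \tag{24}$$

Take $\tau=k^5$ with $k$ fixed. Off $F_k$, (5) gives $1-\lambda\ge1/(4k^2)$ for large $n$. Hence $|S\setminus F_k|\le16nJ(H)/k$, and so $|S|\le25nJ(H)/k$. This is the first part of (23).

The second part is clear for those $K$ with $L_n(K)>n^{-1/2}$. For the others, integrate the square of (22) over a fixed ball about the origin on which $|\phi|\ge1/2$. Bounding the term in $\xi$ by Lemma 2, we find that $1-r\le Cn^{-1/4}$ on at least half of the ball. Now (24), with $k$ a suitable integer of order $n^{1/8}$, gives $J(H)\ge n^{-7/8}/C$. This proves (23), and with it (16).

It remains to remove regularity under Condition 2, in which we may suppose that $s\le1$. Let $K$ be any kernel with $\|K\|_1\le B$. Let $\chi$ be a smooth, compactly supported density, rescaled by such a large negative power of $n$ that $\|\chi*p-p\|\le1/n$. Set $K'=K*\chi$. Then
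$$L_n(K')^{1/2}\le L_n(K)^{1/2}+1/n .$$
The supremum, Lipschitz constant and $L^2$ norm of $K'$ are bounded by fixed powers of $n$.

Next set $K''(x)=K'(x)\prod_j(1-|x_j|/R)_+$. Its transform is $E\tilde K'(t-Z/R)$, where $Z$ has a product Fejér density. In particular $E|Z|^{s/2}<\infty$. Minkowski's inequality, the substitution $t\mapsto t+Z/R$, and the bound $|e^{iz}-1|\le2|z|^{s/2}$ give
$$L_n(K'')^{1/2}\le L_n(K')^{1/2}+CR^{-s/2}\Big(\|K'\|\int|x|^{s/2}\,dP_n+\Big(\int|x|^sp^2\Big)^{1/2}\Big).$$
Let $R$ be a sufficiently large power of $n$. By the strong law of large numbers, the last term is eventually at most $1/n$, uniformly in $K$.

The function $K''$ is regular with $\beta=1$ and a fixed $a$. It satisfies $\|K''\|_1\le B$, and it is nonnegative if $K$ is. The rule does not depend on $a$ or $\beta$, so (16) applies to $K''$. Since $A_n\ge1/n$, the error $2/n$ is negligible compared with $A_n^{1/2}$. Thus (16) holds without regularity, and Theorem 3 is proved.
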